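\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LB}{\mathrm{LB}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\LARGE \bf The Best Possible Convergence of the Dubins Interval Bound for Separated Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Dubins interval problem yields a lower bound for the Dubins traveling salesman problem once the headings at each target are cut into intervals. We determine how small the gap of this bound can be made with $N$ optimally placed intervals. For every fixed set of three or more targets that are more than four turning radii apart, the best gap has order $N^{-2}$. If the optimal tour is also unique up to reversal, the best gap is $(C+o(1))N^{-2}$, where $C$ is given by an explicit convex program in the Pontryagin multipliers of the tour.
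\end{abstract}

\section{Introduction}

A Dubins vehicle \cite{dubins} moves forward in the plane with turning radius at least $\rho$, and is a standard model of a fixed-wing aircraft. Finding its shortest tour through a set of targets is NP-hard \cite{leny}, so computed tours are judged against lower bounds. Manyam, Rathinam, Casbeer and Garcia \cite{source} used the minimum principle to solve the Dubins interval problem, which asks for a shortest path between two targets when both end headings are confined to intervals. This problem is the building block of the \emph{interval bound} \cite{mr,sequence}: cut the circle of headings at each target into intervals, and allow the heading to jump within an interval whenever a target is visited. This article considers the following question. Given the targets and a budget of $N$ intervals, which may be placed anywhere, how close can the interval bound come to the optimum?

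The experiments in \cite{mr} use up to 32 intervals per target. Faigl \emph{et al.} \cite{faigl} and V\'a\v{n}a and Faigl \cite{vana} refine only the promising intervals and report faster convergence than with equal intervals. To our knowledge, no limit on such improvements has been proved. In black-box Lipschitz optimization, the cost of certifying accuracy $\varepsilon$ near a quadratic minimum in one variable is governed by $\int dx/(\varepsilon+x^2)$ \cite{hansen}; see \cite{du,bachoc} for several variables. This suggests a gap of order $N^{-2}$. Those results do not apply directly, because the interval bound cuts each of the $n$ circles separately while the tour couples the headings.

We prove that $N^{-2}$ is the correct order for every fixed set of three or more targets that are more than $4\rho$ apart, and we find the exact constant when the optimal tour is also unique up to reversal. The lower bound on the gap needs no uniqueness. It has order $N^{-2}$ as soon as an optimal tour turns at one target that is more than $4\rho$ from both of its neighbors. The multipliers in the complementary slackness conditions of \cite{source} measure the length lost per radian of interval width. We average this loss over a heavy-tailed distribution of headings, and match the result by placing the cuts at the quantiles of Cauchy distributions.

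After the main result, we treat two variants for targets more than $4\rho$ apart. If an optimal tour turns at two consecutive targets, then certifying accuracy $\varepsilon$ from values of interval problems alone takes $\Theta(1/\varepsilon)$ of them, even if they are chosen adaptively and overlap. In contrast, if the optimal tour is unique up to reversal, then charging the jumps at the price of the multipliers makes the bound exact with finitely many intervals.

\section{Notations}

All lengths are measured in units of $\rho$, so $\rho=1$. There are $n\geq 3$ distinct targets, which stay fixed in all limits. They are \emph{separated} if all their mutual distances exceed 4. A \emph{relaxed tour} consists of a cyclic order of the targets and a path of curvature at most 1, called a \emph{leg}, from each target to the next. It is a \emph{tour} if the arrival and departure headings agree at every target. The least length of a tour is $\OPT$. The reverse of a tour is a tour of the same length, with all headings shifted by $\pi$.

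An \emph{interval} is a closed arc of the circle of headings. A \emph{partition} $\mathcal P$ cuts the circle at each target into finitely many intervals, and $|\mathcal P|$ is their total number. The interval bound $\LB(\mathcal P)$ is the least length of a relaxed tour whose two headings at each target lie in a common interval. It is at most $\OPT$, and extra cuts never decrease it. The best possible gap is
\[
G(N)=\inf_{|\mathcal P|\leq N}\bigl(\OPT-\LB(\mathcal P)\bigr).
\]

Given an optimal tour $T$, number the targets along it modulo $n$. Let $\theta_i$ be its heading at target $i$, and let leg $i$ run from $i$ to $i+1$. A leg is \emph{long} if its ends are more than 4 apart. A long leg $i$ consists of an arc, a straight segment of length $\ell_i>0$, and an arc. If both legs at target $i$ are long, the two arcs that meet there turn through the same signed angle $\tau_i\in(-\pi,\pi)$, with left turns positive. These properties are justified in Section \ref{sec:leg}. Put $\gamma_i=|\tau_i|$ at such a target and $\gamma_i=0$ at any other target. Define
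\[
A=\{i:\gamma_i>0\},\quad \lambda_i=1-\cos\gamma_i,\quad s_i=\sin\gamma_i,
\]
and the quadratic form
\begin{equation}\label{eq:q}
q(x)=\sum_{i}2s_ix_i^2+\sum_{\text{leg $i$ long}}\frac{(s_ix_i+s_{i+1}x_{i+1})^2}{\ell_i}.
\end{equation}
This form involves only the coordinates in $A$ and is positive definite in them. Call $b\in(0,\infty)^A$ \emph{feasible} if $\sum_{i\in A}b_ix_i^2\leq q(x)$ for all $x$. Finally, set
\begin{equation}\label{eq:C}
\kappa=\min_{b\text{ feasible}}\ \sum_{i\in A}\Bigl(\frac{\lambda_i^2}{b_i}\Bigr)^{1/3},\qquad C(T)=8\pi^2\kappa^3,
\end{equation}
with $\kappa=0$ if $A$ is empty. This is a convex program. Its minimum is attained because the feasible $b$ are bounded and the objective is infinite at $b_i=0$.

\section{Main Result}

\begin{theorem}\label{thm:main}
The interval bound has the following properties.
\begin{enumerate}[(a)]
\item For any targets and any optimal tour $T$,
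\[
\liminf_{N\to\infty}N^2G(N)\geq C(T).
\]
\item For separated targets, there are finitely many optimal tours, each has $C(T)>89$, and
\[
\limsup_{N\to\infty}N^2G(N)\leq\Bigl(\sum_T\sqrt{C(T)}\Bigr)^2,
\]
where the sum is over the optimal tours up to reversal. In particular, if $T$ is the only one, then
\[
G(N)=\frac{C(T)+o(1)}{N^2}.
\]
\item For separated targets, $k$ equal intervals at each target leave the gap $(2\pi+o(1))\,k^{-1}\max_T\sum_i\lambda_i$, where the maximum is over the optimal tours.
\end{enumerate}
\end{theorem}

\textbf{Remark:} For separated targets, the constant is close to the closed-form expression
\[
C_0(T)=8\pi^2\Bigl(\sum_i\frac{\sin(\gamma_i/2)}{\cos^{1/3}(\gamma_i/2)}\Bigr)^3 .
\]
Let $d_0$ be the least distance between two targets, and let $\sigma=\min\{1+\sqrt2,\,1/(d_0-4)\}$. We will show that
\begin{equation}\label{eq:closed}
\frac{C_0}{1+\sigma}\leq C\leq C_0,\qquad C_0\geq\pi^2\Bigl(\sum_i\gamma_i\Bigr)^3\geq\pi^5 .
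\end{equation}
The partitions that prove (b) are built from the optimal tours. Thus (b) shows that the limit in (a) is sharp in the unique case, but it is not an algorithm for finding those tours.

\section{The Length of a Long Leg}\label{sec:leg}

Let $D_{ij}(\theta,\theta')$ be the length of a shortest path from target $i$ with heading $\theta$ to target $j$ with heading $\theta'$. Its minimum $D_{ij}(I,J)$ over two intervals is the value of a Dubins interval problem. We use two known facts.

\begin{fact}[see \cite{mr}]\label{fact:lsc}
$D_{ij}$ is lower semicontinuous. Hence the minima that define $D_{ij}(I,J)$, $\OPT$ and $\LB(\mathcal P)$ are attained.
\end{fact}

\begin{fact}[see \cite{dubins,goaoc}]\label{fact:csc}
If two targets are more than 4 apart, every shortest path between them with given end headings is of type $CSC$. That is, it consists of an arc of unit radius, a straight segment and an arc of unit radius. Each arc has length in $[0,2\pi)$.
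\end{fact}

The derivatives of the length of a $CSC$ path, its local convexity, and the shape of an optimal path at a target were studied by Goaoc, Kim and Lazard \cite{goaoc}; see also \cite{kirszenblat}. The next two lemmas rederive what we need from that theory, in a form that covers all four $CSC$ types at once.

Let $m(a)=|a|-\sin|a|$ and $h(a)=m'(a)=\sgn(a)(1-\cos a)$, so that $h'(a)=\sin|a|$. Place two targets at $(0,0)$ and $(d,0)$ with $d>4$. For real numbers $\theta,\theta'$, not reduced modulo $2\pi$, define
\begin{equation}\label{eq:E}
E(\theta,\theta')=\max_{|\phi|\leq\pi/2}\bigl[d\cos\phi+m(\phi-\theta)+m(\theta'-\phi)\bigr].
\end{equation}
The derivative of the bracket with respect to $\phi$ is $-\Psi(\phi)$, where
\[
\Psi(\phi)=d\sin\phi-h(\phi-\theta)+h(\theta'-\phi).
\]

\begin{lemma}\label{lem:leg}
$\Psi$ has exactly one zero $\phi$ in $[-\pi/2,\pi/2]$, and this zero attains the maximum in \eqref{eq:E}. Put $\alpha=\phi-\theta$, $\beta=\theta'-\phi$, $s=\sin|\alpha|$, $s'=\sin|\beta|$ and $\ell=d\cos\phi-s-s'$. Then
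\begin{equation}\label{eq:ell}
d\cos\phi>\sqrt2\,(|s|+|s'|),\quad |s|+|s'|<(1+\sqrt2)\ell .
\end{equation}
Starting with heading $\theta$, turning by $\alpha$, going straight for $\ell$ and turning by $\beta$ gives a path of length $E(\theta,\theta')$ between the targets. Every $CSC$ path between them arises in this way. Moreover, $\phi$ is $C^1$, $E$ is $C^2$, and
\begin{gather}
\nabla\phi=-(s,s')/\ell,\qquad \nabla E=(-h(\alpha),h(\beta)),\label{eq:grad}\\
(x,y)\,\nabla^2E\,(x,y)^{\top}=sx^2+s'y^2+(sx+s'y)^2/\ell.\label{eq:hess}
\end{gather}
\end{lemma}

\begin{proof}
Consider any real zero $\phi$ of $\Psi$, and let $u=1-(\cos\alpha+\cos\beta)/2\in[0,2]$. Then $|d\sin\phi|\leq 2u$. Concavity of $\sqrt{u(2-u)}$ gives $|s|+|s'|\leq2\sqrt{u(2-u)}$. Therefore
\begin{equation}\label{eq:cos}
d^2\cos^2\phi>16-4u^2\geq 8u(2-u)\geq2(|s|+|s'|)^2 .
\end{equation}
This proves \eqref{eq:ell} at every zero in $[-\pi/2,\pi/2]$, so $\Psi'=\ell>0$ at each of them. As $\Psi(-\pi/2)<0<\Psi(\pi/2)$, there is exactly one such zero, and it is the maximizer.

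Take a path with turns $\alpha,\beta$ and a segment of length $\ell\geq0$ and direction $\phi$. In the frame of the segment, its displacement is $(\ell+s+s',\,h(\beta)-h(\alpha))$, while the vector between the targets is $(d\cos\phi,-d\sin\phi)$. So the path joins the targets exactly when $\Psi(\phi)=0$ and $\ell=d\cos\phi-s-s'$. Its length $|\alpha|+\ell+|\beta|$ then equals the bracket in \eqref{eq:E}. Also $\ell\geq0$ and \eqref{eq:cos} force $\cos\phi>0$, so $\phi$ can be taken in $(-\pi/2,\pi/2)$.

The implicit function theorem gives $\nabla\phi$. The formula for $\nabla E$ follows since $\Psi(\phi)=0$, and differentiating it gives \eqref{eq:hess}.
\end{proof}

In the notation of \cite{source}, $\nabla E=(\lambda_\theta(0),-\lambda_\theta(T))$, where $T$ is the travel time. Thus $\lambda_i$ is the magnitude of the adjoint variable of the heading at target $i$.

\begin{lemma}\label{lem:shape}
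Suppose both legs at a target of an optimal tour are long. Let $\beta$ be the last turn of the incoming leg and $\alpha$ the first turn of the outgoing leg. Then $\alpha=\beta$ and $|\alpha|<\pi$.
\end{lemma}

\begin{proof}
Rotate the heading at this target in both legs. By optimality and \eqref{eq:grad}, $h(\alpha)=h(\beta)$. Unless $\alpha=\beta=0$, we may reflect the plane so that $\alpha,\beta\in(0,2\pi)$. Then $\alpha=\beta$ or $\alpha+\beta=2\pi$.

Suppose $\alpha=\beta>\pi$, and let $s=\sin\alpha<0$. By \eqref{eq:hess}, each leg contributes a term $s(\ell+s)/\ell$ to the second derivative of the length. By \eqref{eq:ell}, $\ell+s>0$. So the second derivative is negative, which contradicts optimality.

Suppose $\alpha+\beta=2\pi$. The two straight segments then have the same direction, and we make this the new heading at the target. Let the incoming leg have parameters $\theta,\phi$ and first turn $\alpha_0=\phi-\theta$. Its replacement has length $E(\theta,\phi)$. The function $\Psi$ of the replacement satisfies $\Psi(\phi)=-h(\beta)<0$ and
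\[
\Psi(\phi+\pi/2)=d\cos\phi-1-h(\alpha_0+\pi/2).
\]
Using $d\sin\phi=h(\alpha_0)-h(\beta)$, we see that this value is positive:
\begin{itemize}
\item If $\alpha_0\geq0$, then $d\cos\phi>\sqrt{12}>3$.
\item If $-\pi/2\leq\alpha_0<0$, then $d\cos\phi>\sqrt7>2$ and $h(\alpha_0+\pi/2)\leq1$.
\item If $\alpha_0<-\pi/2$, the value is $d\cos\phi-\sin|\alpha_0|$, which is positive by \eqref{eq:ell}.
\end{itemize}
Since also $\Psi(\pi/2)>0$, the new maximizer is $\phi+\delta$ with $0<\delta<\pi/2$. Evaluate the bracket in \eqref{eq:E} for the old leg at $\phi+\delta$. This shows that the replacement saves at least
\[
m(\beta-\delta)-m(\delta)>(\beta-\pi/2-1)-(\pi/2-1)=\beta-\pi .
\]
By reversal and reflection, the outgoing leg saves more than $\alpha-\pi$. The total saving is positive, a contradiction.
\end{proof}

Fix an optimal tour $T$. Let $x,y\in\mathbb R^n$ vanish at the ends of all legs that are not long. Let $T(x,y)$ be the relaxed tour obtained through Lemma \ref{lem:leg} by adding $x_i$ to the departure angle and $y_i$ to the arrival angle at each target $i$. Write its length as
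\[
L(x,y)=\sum_iE_i(x_i,y_{i+1}),
\]
where $E_i$ is the length of leg $i$, and put $F(x)=L(x,x)$. By Lemmas \ref{lem:leg} and \ref{lem:shape},
\begin{gather}
\frac{\partial L}{\partial y_i}(0,0)=-\frac{\partial L}{\partial x_i}(0,0)=\sgn(\tau_i)\lambda_i,\label{eq:slope}\\
F(x)=\OPT+\tfrac12q(x)+o(|x|^2).\label{eq:taylor}
\end{gather}
For separated targets, evaluating each bracket in \eqref{eq:E} at the angle $\phi$ used by $T$ gives
\begin{multline}\label{eq:base}
L(x,y)-L(0,0)\\ \geq\sum_i\bigl[m(\tau_i-x_i)+m(\tau_i+y_i)-2m(\tau_i)\bigr].
\end{multline}

\section{Proof of Theorem \ref{thm:main}}

By \eqref{eq:slope}, a jump of size $w$ at target $i$ saves about $\lambda_iw$. By \eqref{eq:taylor}, moving all headings by $z$ costs about $q(z)/2$. A relaxed tour can therefore move away from $T$ to reach wider intervals. We choose $z$ at random, and the first lemma supplies its covariance. Let $H$ be the matrix of $q$ on $\mathbb R^A$.

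\begin{lemma}\label{lem:dual}
Let $A\neq\emptyset$. There is a positive semidefinite matrix $\Sigma$ with $\tr(H\Sigma)=1$ such that all $r_i=\sqrt{\Sigma_{ii}}$ are positive and $W=\sum_{i\in A}\sqrt{\lambda_ir_i}$ satisfies $W^4\geq\kappa^3$.
\end{lemma}

\begin{proof}
The positive semidefinite matrices with $\tr(H\Sigma)=1$ form a compact set. Let $\Sigma$ maximize $W(\Sigma)=\sum_i\lambda_i^{1/2}\Sigma_{ii}^{1/4}$ on it. By homogeneity,
\[
W(\Sigma+t\,xx^{\top})^4\leq W^4\,(1+t\,q(x))\qquad(t\geq0).
\]
Taking a coordinate vector for $x$ and letting $t\to0$ shows that no $\Sigma_{ii}$ is zero. Differentiating at $t=0$ shows that $b_i=\lambda_i^{1/2}r_i^{-3/2}/W$ is feasible. Substituting it in \eqref{eq:C} gives $\kappa\leq W^{4/3}$.
\end{proof}

The next lemma is part (a). Its Cauchy--Schwarz step follows the classical analysis of nonuniform quantizers \cite{panter}. The choice of distribution is suggested by the fact that Student distributions maximize R\'enyi entropies for a given covariance \cite{costa}.

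\begin{lemma}\label{lem:lower}
Let $g_N$ be the gap of a partition with at most $N$ intervals. Then $\liminf N^2g_N\geq C(T)$.
\end{lemma}

\begin{proof}
Assume $A\neq\emptyset$, and keep the coordinates outside $A$ at zero. Add $\lceil\sqrt N\rceil$ equally spaced cuts at each target. This does not increase the gap, leaves at most $(1+o(1))N$ intervals, and makes their widths tend to zero.

Fix $\eta\in(0,1/3)$. By \eqref{eq:slope} and \eqref{eq:taylor}, there is an $\omega\in(0,\pi/4)$ with the following properties for $x,y\in[-\omega,\omega]^A$. First, $F(x)\leq\OPT+(1+\eta)q(x)/2$. Second, for $i\in A$, the derivatives $\partial L/\partial x_i$ and $\partial L/\partial y_i$ keep their opposite signs and have magnitude at least $(1-\eta)\lambda_i$. The reverse of $T$ has the same $\lambda_i$ and $q$, and the same $\omega$ works for it.

Call $[\theta_i-\omega,\theta_i+\omega]$ the window at $i\in A$. For large $N$, no interval meets both a window of $T$ and a window of its reverse. After reversing $T$ if necessary, the partition therefore cuts the window at $i$ into $k_i$ pieces, where
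\begin{equation}\label{eq:half}
\sum_{i\in A}k_i\leq(1+o(1))N/2 .
\end{equation}
For $|t|\leq\omega$, let $w_i(t)$ be the length of a piece containing $\theta_i+t$. Put $w_i(t)=0$ for $|t|>\omega$. Then $\int_{-\omega}^{\omega}dt/w_i(t)=k_i$.

Let $z\in[-\omega,\omega]^A$. Start from $x=y=z$, and move $x_i$ and $y_i$ to opposite ends of their piece, each in the direction that decreases $L$. The resulting relaxed tour is allowed by the partition. Hence
\begin{equation}\label{eq:pointwise}
g_N\geq(1-\eta)\sum_{i\in A}\lambda_iw_i(z_i)-\frac{1+\eta}{2}\,q(z).
\end{equation}
Outside the box, $q$ is bounded away from zero, while the $w_i$ tend to zero uniformly. Since $g_N\geq0$, \eqref{eq:pointwise} holds for all $z\in\mathbb R^A$ when $N$ is large.

Take $\Sigma$, $r_i$ and $W$ from Lemma \ref{lem:dual}, and put $\delta=4\pi W^2/N$. Let $z=\delta Y/\sqrt V$, where $Y$ is centered Gaussian with covariance $\Sigma$ and $V$ is an independent chi-squared variable with three degrees of freedom. Since $\mathbb E[1/V]=1$, we have $\mathbb E\,q(z)=\delta^2$. Each $z_i$ is a scaled Student variable with density
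\[
f_i(t)=\frac{2}{\pi\delta r_i}\Bigl(1+\frac{t^2}{\delta^2r_i^2}\Bigr)^{-2}.
\]
By the Cauchy--Schwarz inequality, and since $\delta\to0$,
\[
k_i\,\mathbb E\,w_i(z_i)\geq\Bigl(\int_{-\omega}^{\omega}\sqrt{f_i}\Bigr)^2=(2\pi-o(1))\,\delta r_i .
\]
A second application gives $\sum_i\lambda_ir_i/k_i\geq W^2/\sum_ik_i$. Together with \eqref{eq:half}, these yield
\[
\sum_{i\in A}\lambda_i\,\mathbb E\,w_i(z_i)\geq(1-o(1))\frac{4\pi\delta W^2}{N}=(1-o(1))\,\delta^2 .
\]
The expectation of \eqref{eq:pointwise} now gives
\[
g_N\geq(1-3\eta-o(1))\frac{\delta^2}{2}=(1-3\eta-o(1))\frac{8\pi^2W^4}{N^2}.
\]
Use $W^4\geq\kappa^3$ and let $\eta\to0$.
\end{proof}

For the rest of this section the targets are separated and $\eta\in(0,1/3)$ is fixed. The cubic term in the next lemma controls the targets that $T$ passes without turning.

\begin{lemma}\label{lem:growth}
There is a $c>0$ such that, for all small $x\in\mathbb R^n$,
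\[
F(x)-\OPT\geq\frac{1-2\eta}{2}\,q(x)+c|x|^3 .
\]
\end{lemma}

\begin{proof}
Put $y=x$ in \eqref{eq:base}. For small $x$, the $i$th term is $2s_i(1-\cos x_i)$ if $i\in A$, and $2m(x_i)$ otherwise. Hence $F(x)-\OPT\geq c_0|x|^3$ for some $c_0>0$.

Next, let $\bar x$ agree with $x$ on $A$ and vanish elsewhere. Bound $F(x)$ from below by evaluating each bracket in \eqref{eq:E} at the maximizer for $\bar x$. The result differs from $F(\bar x)$ only in the terms $m(\cdot)$ at targets outside $A$. These terms are nonnegative. In $F(\bar x)$ they are $O(|\bar x|^3)$, because the turns there are $O(|\bar x|)$. By \eqref{eq:taylor} and the definiteness of $q$ on $\mathbb R^A$,
\[
F(x)\geq F(\bar x)-O(|\bar x|^3)\geq\OPT+\frac{1-\eta}{2}\,q(x)
\]
for small $x$. Average the two estimates with weights $\eta$ and $1-\eta$.
\end{proof}

\begin{lemma}\label{lem:local}
There are finitely many optimal tours. Consider a sequence of relaxed tours whose legs are shortest for their end headings, whose jumps are at most $w\to0$, and whose lengths are at most $\OPT+o(1)$. A subsequence has the form $T(x,y)$ for one optimal tour $T$, with $x,y\to0$. Let $z_i$ be whichever of $x_i,y_i$ has the larger magnitude. Along the subsequence,
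\begin{multline}\label{eq:local}
L(x,y)-\OPT\geq\frac{1-2\eta}{2}\,q(z)\\-(1+o(1))\sum_{i\in A}\lambda_i|x_i-y_i|-O(w^3).
\end{multline}
\end{lemma}

\begin{proof}
By Fact \ref{fact:csc} and Lemma \ref{lem:leg}, such a relaxed tour is described by its order and by the angles $\theta,\theta'$ of its legs. These lie in $[-5\pi/2,5\pi/2]$, and the length is continuous in them. So the optimal tours form a compact set. It is discrete by Lemma \ref{lem:growth}, and hence finite. A convergent subsequence of the given sequence has a limit with no jumps and length at most $\OPT$, which is an optimal tour $T$.

Move linearly from $(z,z)$ to $(x,y)$. At target $i$ only one of the two angles moves, by $|x_i-y_i|\leq w$. The turns at $i$ remain $\tau_i+O(|z|)$. By \eqref{eq:grad}, the corresponding derivative of $L$ has magnitude $\lambda_i+o(1)$ if $i\in A$, and $O(|z|^2)$ otherwise. Thus, for a constant $K$,
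\[
L(x,y)\geq F(z)-(1+o(1))\sum_{i\in A}\lambda_i|x_i-y_i|-Kw|z|^2 .
\]
Apply Lemma \ref{lem:growth} and note that $c|z|^3-Kw|z|^2\geq-K^3w^3/c^2$.
\end{proof}

\begin{lemma}\label{lem:upper}
For all small $\varepsilon>0$, there is a partition with gap at most $\varepsilon$ and at most
\[
\frac{1+o(1)}{1-3\eta}\sum_T\sqrt{C(T)/\varepsilon}
\]
intervals, where the sum is over the optimal tours up to reversal.
\end{lemma}

\begin{proof}
Start with $\lceil\varepsilon^{-2/5}\rceil$ equally spaced cuts at each target. All widths are then at most $w=O(\varepsilon^{2/5})$, and $w^3=o(\varepsilon)$. Next, treat each optimal tour $T$, in each of its two directions, as follows. Let $b$ attain the minimum in \eqref{eq:C}. For $i\in A$, set
\begin{gather*}
a_i=\frac{(\lambda_i^2/b_i)^{1/3}}{\kappa},\qquad R_i=\sqrt{\frac{2\varepsilon a_i}{b_i}},\\
k_i=\Bigl\lceil\frac{2\pi\lambda_i}{(1-3\eta)b_iR_i}\Bigr\rceil ,
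\end{gather*}
and add cuts at the headings
\[
\theta_i+R_i\tan(j\pi/k_i),\qquad j\in\mathbb Z,\quad |j|<k_i/2 .
\]
These are at most $k_i$ cuts. Since $2\pi\lambda_i/(b_iR_i)=\frac12a_i\sqrt{C(T)/\varepsilon}$ and $\sum_i a_i=1$, the number of intervals is as stated.

Suppose the gap exceeds $\varepsilon$ along a sequence $\varepsilon\to0$. Apply Lemma \ref{lem:local} to relaxed tours that attain the bound. No cut lies strictly between $\theta_i+x_i$ and $\theta_i+y_i$. So for $i\in A$, the numbers $\arctan(x_i/R_i)$ and $\arctan(y_i/R_i)$ differ by at most $\pi/k_i$. Between $x_i$ and $y_i$, the derivative of $\arctan(t/R_i)$ is at least $R_i/(R_i^2+z_i^2)$. Therefore
\[
\lambda_i|x_i-y_i|\leq\frac{\pi\lambda_i(R_i^2+z_i^2)}{k_iR_i}\leq(1-3\eta)\Bigl(\varepsilon a_i+\frac{b_iz_i^2}{2}\Bigr).
\]
As $b$ is feasible, the sum over $A$ is at most $(1-3\eta)(\varepsilon+q(z)/2)$. For small $\varepsilon$, \eqref{eq:local} then gives
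\[
L(x,y)-\OPT\geq-(1-2\eta)\varepsilon-o(\varepsilon)\geq-\varepsilon ,
\]
a contradiction.
\end{proof}

Letting $\eta\to0$ in Lemma \ref{lem:upper} gives the upper bound in (b). For (c), apply the argument for \eqref{eq:pointwise} to the equal intervals at $z=0$. For large $k$, it bounds the gap from below by $(1-\eta)(2\pi/k)\sum_i\lambda_i$ for each optimal tour. The matching upper bound is \eqref{eq:local} with $w=2\pi/k$.

It remains to prove \eqref{eq:closed}. The vector $b_i=2s_i$ is feasible, and $\lambda_i^2/(2s_i)=\sin^3(\gamma_i/2)/\cos(\gamma_i/2)$. Hence $C\leq C_0$. Each arc moves the vehicle by at most 2, so $\ell_i\geq d_0-4$. With \eqref{eq:ell}, this shows that every feasible $b$ satisfies
\[
b_i\leq H_{ii}=2s_i+\frac{s_i^2}{\ell_{i-1}}+\frac{s_i^2}{\ell_i}\leq2s_i(1+\sigma).
\]
Hence $C\geq C_0/(1+\sigma)$. On $[0,\pi/2)$, the function $\sin u\,\cos^{-1/3}u$ has derivative $\frac23\cos^{2/3}u+\frac13\cos^{-4/3}u$. This is at least 1 by the inequality of arithmetic and geometric means, so $C_0\geq\pi^2(\sum_i\gamma_i)^3$. The total absolute curvature $2\sum_i\gamma_i$ of the closed curve $T$ is at least $2\pi$ by Fenchel's theorem. This proves \eqref{eq:closed} and gives $C\geq\pi^5/(2+\sqrt2)>89$, which completes the proof of Theorem \ref{thm:main}.

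\textbf{Example:} Let the targets be the corners of a square of large side $d$. An optimal tour follows the perimeter, say counterclockwise. On each leg $|d\sin\phi|\leq4$. So each $\tau_i$ is within $O(1/d)$ of $\pi/4$ or $-3\pi/4$, and the length is $4d+2\sum_im(\tau_i)+O(1/d)$. Comparison with the symmetric tour, which has all $\tau_i=\pi/4$, excludes $-3\pi/4$. Inequality \eqref{eq:base} also holds around the symmetric tour, and shows that it is the only optimal tour up to reversal. Testing feasibility on $(1,-1,1,-1)$ gives $\sum_ib_i\leq\sum_i2s_i$, so $b_i=2s_i$ is optimal by convexity. Hence
\[
G(N)\sim\frac{128\pi^2(3\sqrt2-4)}{N^2}\approx\frac{306.5}{N^2},
\]
whereas $N/4$ equal intervals per target leave a gap asymptotic to $16\pi(2-\sqrt2)/N\approx29.4/N$.

\section{Bounds for Two Variants}

A method such as branch and bound need not use a single partition. Let $\mathcal Q$ be any finite set of interval problems $(i,j,I,J)$ whose values $D_{ij}(I,J)$ have been computed. We also regard as known the equal values $D_{ji}(J+\pi,I+\pi)$, and the Euclidean distances, which are the values for two full circles. Let $\underline D_{ij}(\theta,\theta')$ be the largest known value $D_{ij}(I,J)$ with $(\theta,\theta')\in I\times J$. Let $\LB(\mathcal Q)$ be the minimum, over all cyclic orders and all choices of one heading per target, of the sum of $\underline D$ over the legs. The cost functions $\underline D_{ij}\leq D_{ij}$ would produce exactly the same known values. So no bound larger than $\LB(\mathcal Q)$ follows from these values alone.

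\begin{theorem}\label{thm:oracle}
For any targets and any optimal tour, put $\mu_i=\min\{\gamma_i,\gamma_{i+1}\}$. Every set $\mathcal Q$ of $Q$ interval problems satisfies
\[
\OPT-\LB(\mathcal Q)\geq\frac{\bigl(\sum_i\mu_i^2\bigr)^2}{3200\,(Q+n)}.
\]
If the targets are separated and some optimal tour turns at two consecutive targets, then the least $Q$ that achieves gap at most $\varepsilon$ is $\Theta(1/\varepsilon)$.
\end{theorem}

\begin{proof}
Let $M_i$ be one more than the number of problems in $\mathcal Q$ on the pair $\{i,i+1\}$. Then $\sum_iM_i\leq Q+n$, and at most $M_i$ boxes $I\times J$ are known for leg $i$. The legs of a cycle can be split into three classes of pairwise disjoint legs. Choose a class that carries at least a third of $\sum_i\mu_i^4/M_i$, and discard its legs with $\mu_i=0$. For each remaining leg $i$, let $(z_i,z_{i+1})$ be uniform on the square $[-\omega_i,\omega_i]^2$, where $\omega_i=\mu_i^2/(50\sqrt{M_i})$. Set the other coordinates of $z$ to zero.

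By \eqref{eq:ell} and \eqref{eq:grad}, on this square each turn of leg $i$ differs from its value in the optimal tour by at most $(2+\sqrt2)\omega_i\leq\mu_i/2$. So the turn keeps its sign, and its magnitude stays in $[\mu_i/2,3\pi/2]$. Both partial derivatives of $E_i$ therefore have fixed signs and magnitude at least $1-\cos(\mu_i/2)\geq\mu_i^2/10$.

Each known box meets the square in at most four rectangles. On each rectangle, $E_i$ is least at a corner $v$, and every point $p$ of the rectangle satisfies
\[
D_{i,i+1}(I,J)\leq E_i(v)\leq E_i(p)-\frac{\mu_i^2}{10}\|p-v\|_1 .
\]
Let $\Delta_i$ be the least value of $\|p-v\|_1$ over the rectangles that contain $p=(z_i,z_{i+1})$. At these headings, $\underline D_{i,i+1}\leq E_i(p)-\mu_i^2\Delta_i/10$. The set where $\Delta_i<t$ is covered by $4M_i$ triangles of area $t^2/2$, so it has probability at most $M_it^2/(2\omega_i^2)$. Integration over $t$ gives
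\[
\mathbb E\,\Delta_i\geq\frac{2\sqrt2}{3}\,\frac{\omega_i}{\sqrt{M_i}}\geq\frac{0.94\,\omega_i}{\sqrt{M_i}} .
\]
On all other legs we use $\underline D_{i,i+1}\leq E_i$.

By \eqref{eq:ell} and the Cauchy--Schwarz inequality, the form \eqref{eq:hess} is everywhere at most $(2+\sqrt2)(x^2+y^2)$. Since $\nabla F(0)=0$, we get $F(z)\leq\OPT+(2+\sqrt2)|z|^2$. Each chosen leg contributes $2\omega_i^2/3$ to $\mathbb E|z|^2$. With sums over the chosen legs,
\begin{align*}
\OPT-\LB(\mathcal Q)&\geq\sum\Bigl(\frac{0.094\,\mu_i^2\omega_i}{\sqrt{M_i}}-2.28\,\omega_i^2\Bigr)\\
&\geq\frac{3}{3200}\sum\frac{\mu_i^4}{M_i}.
\end{align*}
The stated inequality follows from the choice of the class and from $\sum_i\mu_i^4/M_i\geq(\sum_i\mu_i^2)^2/\sum_iM_i$.

For the matching upper bound, take the partition $\mathcal P$ of Lemma \ref{lem:upper} and solve the problems for all pairs of its $O(\varepsilon^{-1/2})$ intervals. Then $\LB(\mathcal Q)\geq\LB(\mathcal P)$.
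\end{proof}

Theorems \ref{thm:main} and \ref{thm:oracle} rest on the fact that a small jump in heading is free. The second variant charges for it. Penalties on jumps were used without intervals by Manyam, Rathinam, Darbha and Obermeyer \cite{lagrange}, and we combine them with a partition. Give each interval a real price. Whenever a relaxed tour uses the interval, add to its length this price times the departure angle minus the arrival angle, measured within the interval. A tour pays nothing, so the least penalized length is still a lower bound on $\OPT$. It also still splits into one two-target problem per leg.

\begin{theorem}\label{thm:price}
Let the targets be separated, and let $T$ be the only optimal tour up to reversal. At target $i$, give the price $h(\tau_i)$ to the intervals whose midpoints are within $\pi/2$ of $\theta_i$, and the price $-h(\tau_i)$ to the others. There is a $w_0>0$ such that the penalized bound equals $\OPT$ for every partition whose widths are all at most $w_0$.
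\end{theorem}

\begin{proof}
Otherwise there are partitions with widths tending to zero that allow relaxed tours of penalized length less than $\OPT$. We may take their legs to be shortest for their end headings. The penalties tend to zero, so Lemma \ref{lem:local} applies. Reversal shifts $\theta_i$ by $\pi$ and changes the sign of $\tau_i$, so by symmetry we may assume that the subsequence converges to $T$. Its penalty is eventually $\sum_ih(\tau_i)(x_i-y_i)$. The function $m$ is convex on $[-\pi,\pi]$ and $|\tau_i|<\pi$. For small $x,y$, \eqref{eq:base} therefore gives
\[
L(x,y)\geq\OPT+\sum_ih(\tau_i)(y_i-x_i).
\]
So the penalized length is at least $\OPT$, a contradiction.
\end{proof}

\end{document}
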